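# Mutual Delocalization of Eigenvectors for Polynomials in Unitarily Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_k$ be Hermitian $N\times N$ matrices with prescribed eigenvalues and independent Haar eigenbases. We assume that there are no outliers, and that each limiting eigenvalue distribution has no atoms and is nowhere too thin on its support. Let $P$ and $Q$ be noncommutative polynomials, not necessarily self-adjoint, each involving at least two variables. Unless $P$ and $Q$ satisfy an explicit algebraic relation, we prove that with high probability every unit eigenvector of $P(X)$ has inner product $O(\sqrt{\log N/N})$ with every unit eigenvector of $Q(X)$, provided the two eigenvalues stay away from a finite set determined by $P$ and $Q$. The same bound holds for the coordinates of these eigenvectors in the eigenbasis of each $X_j$. No regularity of subordination functions is assumed.

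## 1 Introduction

Let $C_1,\dots,C_k$, $k\ge2$, be deterministic real diagonal $N\times N$ matrices. Let $U_1,\dots,U_k$ be independent Haar unitary matrices, and put $X_j=U_j^*C_jU_j$. Suppose that the eigenvalue distribution of $C_j$ converges, without outliers, to a compactly supported measure $\mu_j$. Throughout the paper we assume that

$$\mu_j\text{ has no atoms},\qquad \int\frac{d\mu_j(s)}{(s-t)^2}=\infty\quad\text{for every }t\in\operatorname{supp}\mu_j. \tag{1.1}$$

The semicircle, arcsine, uniform and Cantor distributions all satisfy (1.1).

For $k=2$ and a self-adjoint polynomial $P$, Ho [13] bounded the squared coordinates of eigenvectors of $P(X)$, in the eigenbasis of $X_1$, by $N^{-\alpha/12}\log N$ for any $\alpha<1$. His theorem assumes boundary regularity of the matrix-valued subordination functions. Since $X_1$ is itself a polynomial in $X$, that theorem belongs to a more general question: how is the eigenbasis of one polynomial placed relative to that of another polynomial in the same matrices?

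Let $P$ and $Q$ each involve at least two variables. They need not be self-adjoint. Write $P=f(P_0)$ and $Q=h(Q_0)$, with $f,h$ univariate and $P_0,Q_0$ of least possible degree. We call $P$ and $Q$ *related* if, for some $\alpha\ne0$ and $\beta$, the polynomial $\alpha P_0+\beta$ is isospectral to $Q_0$ or to $Q_0^*$. Isospectral means having the same characteristic polynomial at every tuple of matrices.

We prove that if $P$ and $Q$ are not related, then there is a finite set $\mathcal E\subset\mathbb C$, depending only on $P$ and $Q$, such that for all $\varepsilon,D>0$, some $C$, and all large $N$,

$$\mathbb P\Big(\max_{u,v}|\langle u,v\rangle|^2>\frac{C\log N}{N}\Big)\le N^{-D}. \tag{1.2}$$

Here $u$ and $v$ range over the unit eigenvectors of $P(X)$ and $Q(X)$ whose eigenvalues are at distance at least $\varepsilon$ from $\mathcal E$. For every $P$ involving at least two variables we also prove, away from a finite set depending only on $P$, that

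$$\mathbb P\Big(\max_{u}\|U_ju\|_\infty^2>\frac{C\log N}{N}\Big)\le N^{-D}. \tag{1.3}$$

Nothing is assumed about the limiting density, so edges and cusps outside $\mathcal E$ are covered. Theorem 4.8 and Corollary 4.9 give the precise statements.

For example, if $P=x_1+x_2$ and $Q=x_1x_2+x_2x_1$, then $\mathcal E$ is empty. The unitary matrix that carries one eigenbasis to the other then has all its entries of size $O(\sqrt{\log N/N})$. This order cannot be improved in general: for GUE matrices and the polynomials $x_1\pm x_2$, that unitary matrix is Haar distributed.

Hypotheses of this kind are needed.

- The polynomials $x_1x_2^2x_1$ and $x_2x_1^2x_2$ are isospectral, and $X_2X_1$ maps eigenvectors of the first to eigenvectors of the second. This violates the bound of Theorem 4.8, which allows a polynomial inside the inner product.
- For a Ginibre matrix and its adjoint, corresponding unit eigenvectors at the edge have inner product of order $N^{-1/4}$ [10].
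- If the integral in (1.1) converges at an edge, eigenvectors of $X_1+X_2$ can be partially localized [16].

Our first step is a deterministic result, Theorem 4.7. Consider any sequence of Hermitian matrices that converges strongly to free variables satisfying (1.1), for instance independent Wigner matrices with finite fourth moments [1]. If $P-z$ is irreducible and involves at least two variables, then all approximate eigenvectors for $z$ give the same limit to every polynomial observable. This is quantum unique ergodicity for such observables.

Kargin [15] proved delocalization for $X_1+X_2$. Bao, Erdős and Schnelli [2] obtained the optimal power of $N$ in the bulk. Erdős, Krüger and Nemish [9] treated polynomials in Wigner matrices under regularity conditions, and conditions of this type are verified in [21] for noncomposite polynomials outside a finite set. The closest result to (1.2) that we know is due to Cipolloni, Erdős, Henheik and Kolupaiev [6], who bound the overlaps of bulk eigenvectors of two deformations $W+D_1$, $W+D_2$ of one Wigner matrix. Bordenave, Letrouit and Sabri [5] deduce quantum ergodicity for most eigenvectors of Schreier graphs from strong convergence.

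Our proof uses no local law. After linearization, a pair of eigenvectors gives a null vector of a sum of $M_n(\mathbb C)$-valued positive matrices. A comparison of Gaussian integrals bounds the probability of a given Gram matrix in terms of an entropy. We then show that an overlap of size $\gamma$ costs entropy of order $\gamma^2$.

Several ideas have earlier sources. Paschke [19] studied eigenstates of linear combinations of free group generators using projections on $\ell^2$ of the group, and Hebisch, Kuhn and Steger [12] prove irreducibility through boundary realizations. The trace count in Lemma 3.2 is in the spirit of Linnell [17]. Our tight subspaces are analogues of the critical subspaces of Brascamp–Lieb theory [4]. Annealed spherical integrals were used for large deviations by Guionnet and Husson [11].

Section 2 collects background on strong convergence, factorization and linearization. Section 3 studies null vectors in the limiting model. Section 4 contains the estimates for finite $N$ and the main results.

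## 2 Preliminary

Let $\mathcal A=\mathbb C\langle x_1,\dots,x_k\rangle$ with $x_j^*=x_j$, and let $\mathcal A_{\le\ell}$ be the polynomials of degree at most $\ell$. We write $\Pi_W$ for the orthogonal projection onto $W$ and $E|_\Lambda$ for the compression of $E$ to a subspace $\Lambda$. The inverse $(E|_\Lambda)^{-1}$ is extended by zero on $\Lambda^\perp$. For a matrix $\rho\ge0$, $\rho^+$ is the Moore–Penrose inverse and $\det'\rho$ is the product of the nonzero eigenvalues. Constants $c,C>0$ never depend on $N$.

### 2.1 Free Probability and Strong Convergence

Let $a_1,\dots,a_k$ be free self-adjoint variables with laws $\mu_1,\dots,\mu_k$, acting on the free product of the spaces $L^2(\mu_j)$. Let $q_j$ be the projection onto the reduced words whose first letter lies in $L^2(\mu_j)\ominus\mathbb C$, and let $e_j=1-q_j$. Then

$$q_iq_j=0\quad(i\ne j),\qquad e_jf(a_j)e_j=\Big(\int f\,d\mu_j\Big)e_j\quad(f\text{ continuous}). \tag{2.1}$$

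A *boundary representation* is a unital representation of $C^*(a_1,\dots,a_k,q_1,\dots,q_k)$ on a separable Hilbert space $\mathcal K$. It is an $\mathcal A$-module through $x_j\mapsto a_j$. Since states extend from a $C^*$-subalgebra, every separable representation of $C^*(a_1,\dots,a_k)$ embeds in a boundary representation.

Suppose that tuples $X^{(m)}$ of Hermitian matrices satisfy

$$\limsup_{m\to\infty}\|y(X^{(m)})\|\le\|y(a)\|\qquad\text{for all }y\in\mathcal A. \tag{2.2}$$

Their Hilbert space ultraproduct is then a representation of $C^*(a_1,\dots,a_k)$. Hence ultralimits of finitely many sequences of unit vectors can be regarded as vectors in one boundary representation.

**Definition 2.1.** A probability measure $\nu$ is *$\delta$-close* to $\mu$ if their Lévy distance is at most $\delta$ and every point of $\operatorname{supp}\nu$ is within $\delta$ of $\operatorname{supp}\mu$. We write $\mu_{C_j}$ for the eigenvalue distribution of $C_j$.

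**Proposition 2.2.** *Given $y\in\mathcal A$ and $\varepsilon>0$, there are $\delta,c>0$ such that, if $N$ is large and each $\mu_{C_j}$ is $\delta$-close to $\mu_j$, then $\mathbb P(\|y(X)\|>\|y(a)\|+\varepsilon)\le e^{-cN}$.*

*Proof.* Collins and Male [8] proved that $\|y(X)\|\to\|y(a)\|$ almost surely when $N\to\infty$ and $\delta\to0$. Thus $\mathbb E\|y(X)\|\le\|y(a)\|+\varepsilon/2$ for small $\delta$ and large $N$. The norm is a Lipschitz function on $U(N)^k$ for the Hilbert–Schmidt metric, with constant independent of $N$. Such a function exceeds its mean by $\varepsilon/2$ with probability at most $e^{-cN}$ [18]. ∎

### 2.2 Factorization

A nonconstant polynomial is *irreducible* if it is not a product of two nonconstant polynomials. We call it *admissible* if it is irreducible and involves at least two variables. Put $\mathcal M_p=\mathcal A/\mathcal Ap$. Nonzero polynomials $p,q$ are *similar* if $\mathcal M_p\cong\mathcal M_q$. We use the following facts.

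- Every left ideal of $\mathcal A$ is free, and free modules have a unique rank [7, Corollary 2.5.2].
- $p$ and $q$ are similar if and only if $q\oplus1=S_1(p\oplus1)S_2$ with $S_1,S_2\in GL_2(\mathcal A)$ [7, Section 0.5]. In that case $\deg p=\deg q$ [20, Lemma 2.2].
- If $p$ is nonconstant, then $\det p(X)$ is a nonconstant function of $N\times N$ matrices for all large $N$ [20, Lemma 2.4].
- If a nonconstant $P$ is not of the form $f(P_0)$ with $\deg f\ge2$, then $P-z$ is irreducible for all but finitely many $z\in\mathbb C$ [20, Theorem A].

The polynomial function $\det S_i(X)$ has no zeros, so it equals its value at $X=0$. Therefore similar polynomials satisfy

$$\det q(X)=\alpha^N\det p(X) \tag{2.3}$$

for some $\alpha\ne0$, all $N$ and all $X$. In particular, only scalar multiples of $x_j-t$ are similar to $x_j-t$.

**Lemma 2.3.** *Let $P,Q$ be nonconstant. If $P-z$ is similar to $Q-w$ for infinitely many pairs $(z,w)$, then $Q$ is isospectral to $\alpha P+\beta$ for some $\alpha\neq0$ and $\beta$.*

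*Proof.* Comparing terms of top degree in (2.3) for all large $N$ shows that $\alpha$ is the same for every pair. Evaluating at $X=0$ with $N=1$ gives $w=\alpha z+\beta$ for a fixed $\beta$. So $\det(Q(X)-w)=\det(\alpha P(X)+\beta-w)$ for infinitely many $w$, hence for all $w$. ∎

### 2.3 Linearization

Let $p$ have degree $m\ge1$ and fix $\ell\ge m$. Let $V_p$ and $V_p^-$ be the images of $\mathcal A_{\le\ell}$ and $\mathcal A_{\le\ell-1}$ in $\mathcal M_p$. We have $V_p=\mathcal A_{\le\ell}/\mathcal A_{\le\ell-m}\,p$, and $\dim\mathcal A_{\le i}=1+k\dim\mathcal A_{\le i-1}$ for $i\ge0$. Hence

$$\dim V_p=k\dim V_p^-. \tag{2.4}$$

Let $I:V_p^-\to V_p$ be the inclusion and let $A_j:V_p^-\to V_p$ be multiplication by $x_j$.

Fix a word of length $m$ that occurs in $p$. The words of length at most $\ell$ that do not end with it form a basis of $V_p$. For $p=P-z$, the matrices $A_j$ in this basis are polynomials in $z$.

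If $p(X)u=0$, the map $\Psi_0:V_p\to\mathbb C^N$, $y\mapsto y(X)u$, satisfies

$$\Psi_0A_j=X_j\Psi_0I,\qquad j=1,\dots,k. \tag{2.5}$$

For two polynomials we use $V_p\oplus V_q$ and the block diagonal matrices $A_j$ and $I$.

**Lemma 2.4.** *Let $A,I$ be $n\times d$ matrices such that $I$ and all $A-tI$, $t\in\mathbb C$, are injective. Put $\Lambda(t)=\ker(A-tI)^*$. The map $D\mapsto ADI^*-IDA^*$ on $M_d(\mathbb C)$ is injective. Its range contains every $K$ such that $K|_{\Lambda(t)}=0$ for infinitely many real $t$.*

*Proof.* By Kronecker's normal form we may take $\mathbb C^n=\bigoplus_b\mathbb C[t]_{\le m_b}$ and $\mathbb C^d=\bigoplus_b\mathbb C[t]_{\le m_b-1}$, with $I$ the inclusion and $A$ multiplication by $t$. Then $K\in\mathbb C^n\otimes\overline{\mathbb C^n}$ is a matrix of polynomials $K_{bb'}(t,s)$ of bidegree at most $(m_b,m_{b'})$. The hypothesis says that these vanish on $s=t$. The map in the statement is multiplication by $t-s$. ∎

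## 3 The Limiting Model

In this section $\mathcal K$ is a boundary representation.

### 3.1 Tight Subspaces

**Definition 3.1.** For a finite-dimensional subspace $V$ of an $\mathcal A$-module, put $V_j=\{v\in V:x_jv\in V\}$. We call $V$ *tight* if $\sum_j\dim V_j\ge\dim V$. For $V\subset\mathcal K$, let $V^j$ be the closure of $\mathbb C[a_j]V$, and let $\Lambda_j(t)=V\ominus(a_j-t)V_j$.

**Lemma 3.2.** *Every finite-dimensional $V\subset\mathcal K$ satisfies*

$$\sum_j\dim V_j\le\dim V. \tag{3.1}$$

*Suppose that $V$ is tight and contains no eigenvector of any $a_j$. Put $E_j=e_j|_V$. Then:*

1. *$\sum_jE_j=k-1$, and $e_j$ vanishes on $V^j\ominus V$.*
2. *$E_j|_{\Lambda_j(t)}$ is invertible for every $t\in\operatorname{supp}\mu_j$.*
3. *With $\rho_j(t)=(E_j|_{\Lambda_j(t)})^{-1}$, we have $f(a_j)|_V=\int f\rho_j\,d\mu_j$ for continuous $f$.*

*Proof.* Fix $j$ and write $a,e,\mu$ for $a_j,e_j,\mu_j$. By (2.1), the map $f\otimes\xi\mapsto f(a)\xi$ embeds $L^2(\mu)\otimes e\mathcal K$ isometrically in $\mathcal K$. Write the part of $\mathcal K$ on which $a$ is absolutely continuous with respect to $\mu$ as $\int^\oplus\mathcal K(t)\,d\mu(t)$. We can arrange that $e\mathcal K\subset\mathcal K(t)$ and that the vectors of $e\mathcal K$ are constant sections.

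Let $\mathrm{ev}_t:V\to\mathcal K(t)$ evaluate the absolutely continuous component, and let $V(t)$ be its range. This map vanishes on $(a-t)V_j$, which has dimension $\dim V_j$ for all but finitely many $t$. The projection $\Pi_{V^j}$ commutes with $a$ and acts on the fibres as $\Pi_{V(t)}$. Since $\mu$ has no atoms,

$$\operatorname{Tr}(e\Pi_Ve)\le\operatorname{Tr}(e\Pi_{V^j}e)=\int\operatorname{Tr}(\Pi_{V(t)}\Pi_{e\mathcal K})\,d\mu(t)\le\dim V-\dim V_j .$$

Thus $\dim V_j\le\operatorname{Tr}(\Pi_Vq_j)$. Summing over $j$ gives (3.1).

If $V$ is tight, all these inequalities are equalities. This gives (1). It also shows that, almost everywhere, $V(t)\subset e\mathcal K$ and $\ker\mathrm{ev}_t=(a-t)V_j$. From $\Pi_Ve=\Pi_{V^j}e$ we get $\mathrm{ev}_t\Pi_Ve=\Pi_{V(t)}$ on $e\mathcal K$. Multiplying this identity by its adjoint gives

$$\mathrm{ev}_t\,E_j\,\mathrm{ev}_t^*=\Pi_{V(t)}. \tag{3.2}$$

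Hence $\mathrm{ev}_t^*\mathrm{ev}_t=(E_j|_{\Lambda_j(t)})^{-1}$ almost everywhere, and this function is $\mu$-integrable.

Suppose that (2) fails at $t_0$. Since $E_j\ge0$, there is a unit vector $v\in\Lambda_j(t_0)$ with $E_jv=0$. The space $\Lambda_j(t)$ depends smoothly on $t$, because $V$ contains no eigenvector. So the projection $v_t$ of $v$ onto $\Lambda_j(t)$ satisfies $\langle E_jv_t,v_t\rangle\le C(t-t_0)^2$. Then $\|\mathrm{ev}_t\|^2\ge c(t-t_0)^{-2}$ almost everywhere near $t_0$, which contradicts (1.1).

For (3) it remains to show that $SV=0$, where $S$ projects onto the part of $a$ singular to $\mu$. We have $SE_jV=S\Pi_{V^j}eV=0$. By (2), $V=E_jV+(a-t)V_j$ for every $t\in\operatorname{supp}\mu$, so $SV=(a-t)SV_j$. Comparing dimensions gives $SV=SV_j$. Thus $SV$ is $a$-invariant, and $a-t$ is invertible on it for every $t$ in the spectrum of $a$. Hence $SV=0$. ∎

Assertion (2) takes the place of the invertibility condition A assumed in [13]. We call operators $E_1,\dots,E_k\ge0$ on $V$ *multipliers* if

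$$\sum_jE_j=k-1,\qquad E_j|_{\Lambda_j(t)}=\rho_j(t)^+\quad\mu_j\text{-almost everywhere}.$$

The second condition is equivalent to (3.2). The operators $e_j|_V$ are multipliers, and there may be others.

**Lemma 3.3.**

1. *Let $W$ be a tight subspace of an $\mathcal A$-module, and let $\pi$ be a module map into $\mathcal K$ that is injective on $W$. Then $\pi$ is injective on $\mathcal AW$.*
2. *Let $p$ be irreducible, $0\ne\psi\in\mathcal K$ and $p\psi=0$. Then $\mathcal M_p\to\mathcal A\psi$ is an isomorphism, and every nonzero tight subspace of $\mathcal A\psi$ generates $\mathcal A\psi$. If $p$ is admissible, $\mathcal A\psi$ contains no eigenvector of any $a_j$.*
3. *Let $p,q$ be irreducible, with nonzero null vectors $\psi,\psi'$. Suppose that both coordinate projections are injective on some nonzero tight $W\subset\mathcal A\psi\oplus\mathcal A\psi'$. Then $p$ and $q$ are similar.*

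*Proof.* (1) Let $v\in W$ with $x_jv\notin W$. Then $W'=W+\mathbb Cx_jv$ is tight. If $\pi(x_jv)$ were in $\pi W$, then $\pi W$ would violate (3.1). So $\pi$ is injective on $W'$. Now iterate.

(2) For tight $W\subset\mathcal K$ consider

$$0\to\bigoplus_j\mathcal A\otimes W_j\to\mathcal A\otimes W\to\mathcal AW\to0, \tag{3.3}$$

where the first map sends $y\otimes v$ in the $j$-th summand to $yx_j\otimes v-y\otimes a_jv$. Comparing terms of top degree shows that this map is injective. Applying (1) to its cokernel shows that the sequence is exact. By (3.1), the two free modules have equal rank. Schanuel's lemma then gives the following: if $\mathcal AW\cong J/J_0$ for left ideals $J_0\subset J$, with $J$ finitely generated, then $J$ and $J_0$ have equal rank.

Let $i$ be the least degree of a nonzero polynomial annihilating $\psi$. Then $\dim\mathcal A_{\le i}\psi\le k\dim\mathcal A_{\le i-1}\psi$, so $\mathcal A_{\le i}\psi$ is tight. Hence the annihilator of $\psi$ has rank one. It is a proper principal left ideal containing the irreducible $p$, so it is $\mathcal Ap$.

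If $0\ne W\subset\mathcal A\psi$ is tight, then $\mathcal AW=J/\mathcal Ap$ with $J$ of rank one and $J\ne\mathcal Ap$. So $J=\mathcal A$. Finally, an eigenvector of $a_j$ spans a tight subspace. Its presence in $\mathcal A\psi$ would make $p$ similar to some $x_j-t$.

(3) By (1) and (2), both projections are isomorphisms from $\mathcal AW$ onto the respective summands. ∎

For admissible $p$ we identify $V_p$ with $\mathcal A_{\le\ell}\psi$. By (2.4) and (3.1), it is tight and $(V_p)_j=V_p^-$. All of Lemma 3.2 applies to it.

### 3.2 Rigidity of Null Vectors

**Lemma 3.4.** *Let $V\subset\mathcal K$ be tight and contain no eigenvector of any $a_j$, and let $E_j$ be multipliers. Let $T_j$ be bounded self-adjoint operators on $V^j$ that commute with $a_j$ and have a common compression $T$ to $V$. Suppose that $T_j^mE_jV\subset V$ for all $j$ and $m$. Then the eigenspace $W$ of the largest eigenvalue $\lambda$ of $T$ is tight.*

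*Proof.* Write $T_j=\int^\oplus T_j(t)\,d\mu_j$, with $T_j(t)$ acting on $V(t)$. The hypothesis gives $f(T_j)E_j=f(T)E_j$ for bounded Borel $f$. By (3.2),

$$\int\operatorname{Tr}f(T_j(t))\,d\mu_j=\operatorname{Tr}\big(E_j\,f(T_j)|_V\big)=\operatorname{Tr}(E_jf(T)).$$

It follows that $T_j\le\lambda$. Hence $W=V\cap Y$, where $Y=\ker(T_j-\lambda)$. The same identity shows that the fibres of $Y$ satisfy $\int\dim Y(t)\,d\mu_j=\operatorname{Tr}(E_j\Pi_W)$.

Let $\pi$ be the projection onto $V^j\ominus Y$. Evaluation at $t$ maps $\pi V$ onto $V(t)\ominus Y(t)$ and vanishes on $(a_j-t)\pi V_j$. So, almost everywhere,

$$\dim V-\dim V_j-\dim Y(t)\le\dim\pi V-\dim\pi V_j .$$

The kernels of $\pi$ on $V$ and $V_j$ are $W$ and $W_j$. Therefore $\dim W_j\ge\dim W-\dim Y(t)$. Integrating and summing over $j$ gives $\sum_j\dim W_j\ge k\dim W-(k-1)\dim W$. ∎

**Proposition 3.5.** *Let $p$ and $q$ be admissible.*

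1. *There is at most one state $\varphi_p$ on $C^*(a_1,\dots,a_k)$ with $\varphi_p(p^*p)=0$.*
2. *If $p$ and $q$ are not similar and $p\psi=q\psi'=0$ in $\mathcal K$, then $\mathcal A\psi\perp\mathcal A\psi'$.*

*Proof.* Let $V$ be tight without eigenvectors, and let $S$ be a bounded self-adjoint operator on $\overline{\mathcal AV}$ commuting with every $a_j$. We claim that the top eigenspace of $S|_V$ is tight.

We may assume $S\ge0$. Put $T_j=S|_{V^j}$. For $s>0$, the module map $\iota\xi=(\xi,\sqrt{sS}\,\xi)$ into $\mathcal K\oplus\mathcal K$ is bounded above and below. So Lemma 3.2 applies to $\iota V$, and $(\iota V)^j=\iota V^j$. If $\xi\in V^j\ominus V$, then $\iota(1+sT_j)^{-1}\xi$ is orthogonal to $\iota V$. Lemma 3.2(1) gives $e_j(1+sT_j)^{-1}\xi=0$.

Expanding in $s$, we get $e_jT_j^m\xi=0$ for all $m$. So $\xi$ is orthogonal to $T_j^m\Pi_{V^j}e_jV=T_j^mE_jV$, where $E_j=e_j|_V$. Lemma 3.4 proves the claim.

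(1) Given two such states, take the GNS representation of their average, with cyclic vector $\psi$. Each state has the form $y\mapsto\langle yS\psi,\psi\rangle$ with $S\geq0$ in the commutant. By the claim, the top and bottom eigenspaces $W,W'$ of $S|_{V_p}$ are tight. If $W\cap W'=0$, Lemma 3.3(1) makes the sum map $\mathcal AW\oplus\mathcal AW'\to\mathcal A\psi$ injective. This contradicts Lemma 3.3(2). So $S|_{V_p}$ is scalar for every $\ell$, and the two states agree.

(2) Apply the claim to $V_p\oplus V_q\subset\mathcal K\oplus\mathcal K$. Take for $S$ the off-diagonal operator whose entries are the orthogonal projections between $\overline{\mathcal A\psi}$ and $\overline{\mathcal A\psi'}$. If $V_p$ is not orthogonal to $V_q$ in $\mathcal K$, the compression of $S$ has a positive top eigenvalue. Both coordinate projections are injective on the corresponding eigenspace, which contradicts Lemma 3.3(3). ∎

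The rate in (1.2) comes from an infinitesimal form of (2). It takes the place of the stability condition B in [13].

**Proposition 3.6.** *Let $p,q$ be admissible, with nonzero null vectors in $\mathcal K$, and suppose that $p$ is similar to neither $q$ nor $q^*$. Let $V=V_p\oplus V_q\subset\mathcal K\oplus\mathcal K$. Let $\sigma_j(t)$ be bounded measurable Hermitian matrices on $V$, block off-diagonal and with range in $\Lambda_j(t)$, such that $T=\int\sigma_j\,d\mu_j$ does not depend on $j$. Put*

$$\Delta_j=\int\sigma_j\rho_j^+\sigma_j\,d\mu_j-T^2 .$$

*If $\sum_j\operatorname{Tr}(E_j\Delta_j)\le0$ for some block diagonal multipliers $E_j$, then $T=0$.*

*Proof.* Define $T_j$ on $V^j$ by $\mathrm{ev}_t^*T_j(t)\mathrm{ev}_t=\sigma_j(t)$. It is bounded, because $\rho_j(t)\ge1$ on $\Lambda_j(t)$. We have $T_j|_V=T$ and $\Delta_j=(T_j(1-\Pi_V)T_j)|_V\ge0$. The hypothesis therefore gives $T_jE_j=TE_j$. By (3.2),

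$$T_j(t)=\mathrm{ev}_t\,TE_j\,\mathrm{ev}_t^* .$$

The left side is self-adjoint, so $K_j=TE_j-E_jT$ has zero compression to $\Lambda_j(t)$ almost everywhere. Lemma 2.4 gives $K_j=A_jD_jI^*-ID_jA_j^*$. Also $\sum_jK_j=0$, since $\sum_jE_j$ is scalar.

Conjugating (3.3) for $W=V_q$ gives a free resolution of the right module $\mathcal A/q^*\mathcal A$. Hence the kernel of

$$\bigoplus_j\overline{V_q^-}\otimes\mathcal M_p\to\overline{V_q}\otimes\mathcal M_p,\qquad\bar v\otimes\xi\mapsto\bar v\otimes x_j\xi-\overline{x_jv}\otimes\xi,$$

is $\operatorname{Tor}_1^{\mathcal A}(\mathcal A/q^*\mathcal A,\mathcal M_p)\cong\{\xi\in\mathcal M_p:q^*\xi=0\}$. By Lemma 3.3(2), a nonzero $\xi$ in this space would give $\mathcal M_{q^*}\cong\mathcal A\xi=\mathcal M_p$. So the kernel is zero.

The equation $\sum_jK_j=0$ says that the $(p,q)$ blocks of the $D_j$ form an element of this kernel. So the $(p,q)$ block of each $K_j$ vanishes. Since $K_j$ is off-diagonal and skew-adjoint, $K_j=0$.

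Thus $T$ commutes with $E_j$, and $T_j^mE_j=T^mE_j$ for all $m$. By Lemma 3.4, the top eigenspace of $T$ is tight. If $T\ne0$, both coordinate projections are injective on it, contradicting Lemma 3.3(3). ∎

## 4 The Unitarily Invariant Model

### 4.1 The Sum of $M_n(\mathbb C)$-valued Positive Matrices

Let $A_j,I$ be $n\times d$ matrices with $n=kd$. Assume that their norms and those of the $C_j$ are bounded, and that $N$ is large. Let $c_{ji}$ be the diagonal entries of $C_j$. For $N\times n$ matrices $\Psi$, with the Hilbert–Schmidt norm, put

$$L\Psi=(\Psi A_j-X_j\Psi I)_{j\le k},\qquad H_j(t)=(A_j-tI)(A_j-tI)^*,\qquad F=\det(L^*L+N^{-2}).$$

If $\phi_{ji}$ is the $i$-th row of $U_j\Psi$, then $\|L\Psi\|^2=\sum_{j,i}\phi_{ji}H_j(c_{ji})\phi_{ji}^*$. So $L^*L$ is a sum of $k$ deterministic positive matrices on $\mathbb C^N\otimes\mathbb C^n$, conjugated by the $U_j\otimes1$. Let $d\Psi$ be Lebesgue measure divided by $\pi^{nN}$. Then

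$$F\int e^{-\|L\Psi\|^2-N^{-2}\|\Psi\|^2}\,d\Psi=1. \tag{4.1}$$

The next lemma lets us average the two factors in (4.1) separately.

**Lemma 4.1.** *If $\|\Psi\|\le N^2$, then $\mathbb E[F]\;\mathbb E[e^{-\|L\Psi\|^2}]\le N^C\,\mathbb E[Fe^{-\|L\Psi\|^2}]$.*

*Proof.* Put $G(U)=e^{-\|L\Psi\|^2}$, a function of $U_1\Psi,\dots,U_k\Psi$. For each $j$, fix $2n$ mutually orthogonal rank-one projections $\pi_{jl}$ on $\mathbb C^N$. Let $R_j(\theta)=\exp(i\sum_l\theta_{jl}\pi_{jl})$. By Haar invariance,

$$h(\theta):=\mathbb E[F(U)G(UR(\theta))]=\mathbb E[F(UR(\theta)^{-1})G(U)].$$

The second expression is a trigonometric polynomial of degree at most $n$ in each of its $2nk$ variables. Indeed, in a basis adapted to $\pi_{jl}\otimes1$, the factor $e^{i\theta_{jl}}$ occurs in only $n$ rows of the determinant, and its inverse in only $n$ columns.

The first expression gives $0\le h(\theta)\le Ch(0)$ when all $|\theta_{jl}|\le N^{-4}$. Lagrange interpolation, with $2n+1$ equally spaced nodes in $[-N^{-4},N^{-4}]$ for each variable, gives $h(\theta)\le N^Ch(0)$ for every $\theta$.

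For arbitrary unitaries $U_j'$, there are unitaries $R_j$ with $R_j\Psi=U_j'\Psi$ and $\operatorname{rank}(R_j-1)\le2n$. These are of the form above. Hence $\mathbb E[F(U)G(UU')]\le N^C\mathbb E[FG]$ for every $U'$. Integrate over $U'$ with Haar measure. ∎

We next record a formula for spherical integrals. Under $\Psi\mapsto Y=\Psi^*\Psi$, the measure $d\Psi$ becomes $\omega(Y)\,dY$, where

$$\omega(Y)=\frac{\det Y^{N-n}}{\pi^{n(n-1)/2}\prod_{i=1}^n(N-i)!}.$$

By Stirling's formula, $\omega(Ng)=N^{O(1)}e^{N(\log\det g+n)}$ when $N^{-C}\le g\le N^C$.

Put $J_j(Y)=\mathbb E\exp(-\sum_i\phi_{ji}H_j(c_{ji})\phi_{ji}^*)$, so that $\mathbb Ee^{-\|L\Psi\|^2}=\prod_jJ_j(Y)$. Let $E$ be Hermitian with $E+H_j(c_{ji})>0$ for all $i$. Let $f_j$ be the density of $\sum_i\phi_i^*\phi_i$, where the $\phi_i$ are independent centered complex Gaussian rows with $\mathbb E\phi_i^*\phi_i=(E+H_j(c_{ji}))^{-1}$. Disintegrating their joint density over $Y$ gives

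$$\omega(Y)J_j(Y)=e^{\operatorname{Tr}EY}f_j(Y)\prod_i\det(E+H_j(c_{ji}))^{-1}. \tag{4.2}$$

If $\|E\|\le C$, then $f_j\le C$. To see this, note that $\omega$ is constant when $N=n$, so the sum over the first $n$ rows already has a bounded density.

For a lower bound on $f_j$ we group the eigenvalues. Order the $c_{ji}$ increasingly and split them into consecutive blocks of sizes between $n$ and $2n$. Replace each eigenvalue by the largest one in its block. Call the new values $\tilde c_{ji}$, and let $\nu_j$ be their empirical distribution. Its Lévy distance from $\mu_{C_j}$ is at most $2n/N$, and

$$\sum_i|\tilde c_{ji}-c_{ji}|\le C. \tag{4.3}$$

**Lemma 4.2.** *Let $\tilde F$ be defined like $F$, with $\tilde c_{ji}$ in place of $c_{ji}$. Then $\mathbb EF\le N^C\mathbb E\tilde F$.*

*Proof.* Put $c_{ji}=\infty$ for $i>N$. The lists $(\min\{\tilde c_{ji},c_{j,i+l}\})_i$, $0\le l\le2n$, lead from $(c_{ji})$ to $(\tilde c_{ji})$, and consecutive lists interlace. By the converse of the interlacing theorem [14, Section 4.3], each step is realized by a rank-one perturbation. So a Hermitian perturbation of $C_j$ of rank at most $2n$ has eigenvalues $\tilde c_{ji}$.

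This changes $L^*L+N^{-2}$ by a matrix of bounded rank, and both versions have spectrum in $[N^{-2},C]$. By interlacing, the two determinants differ by a factor of at most $N^C$. ∎

**Proposition 4.3.** *Let $g>0$ and $\rho_j(t)>0$ be $n\times n$ matrices with $\int\rho_j\,d\nu_j\le g$ for all $j$. Then $\mathbb EF\le N^Ce^{-N\mathcal F(g,\rho)}$, where*

$$\mathcal F(g,\rho)=\sum_j\int\big(\log\det\rho_j-\operatorname{Tr}H_j\rho_j\big)\,d\nu_j-(k-1)\log\det g-N^{-2}\operatorname{Tr}g+n .$$

*Proof.* Concavity of $\log\det$ gives $\mathcal F\le\log\det g-N^{-2}\operatorname{Tr}g+n$. The $\nu_j$ have finite support, so $\mathcal F$ attains its maximum under the constraints. It suffices to treat a maximizer.

The constraints are linear and strictly feasible. So there are Lagrange multipliers $E_j\ge0$ with

$$\rho_j=(E_j+H_j)^{-1},\qquad\sum_jE_j=(k-1)g^{-1}+N^{-2},\qquad E_j\Big(g-\int\rho_j\,d\nu_j\Big)=0 .$$

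Then $E_jgE_j=\int E_j\rho_jE_j\,d\nu_j\le E_j$, so $E_j\le g^{-1}$. The middle equation now gives $E_j\ge N^{-2}$. Hence $\int\rho_j\,d\nu_j=g\le N^2$. (Thus the $-E_j$ solve the matrix-valued subordination equations of [3] at the point $-N^{-2}$.) We also have $g^{-1}\le E_j+C$, and summing over $j$ gives $g\ge c$.

Apply (4.2) with $E=E_j$ to the grouped eigenvalues. The density $f_j$ is a convolution of complex Wishart densities with at least $n$ degrees of freedom, so it is log-concave. Its mean is $Ng$ and its second moment is at most $N^C$. Jensen's inequality and the Gaussian bound on entropy give

$$\log f_j(Ng)\ge\int f_j\log f_j\ge-C\log N.$$

Since $\operatorname{Tr}E_jg=n-\int\operatorname{Tr}H_j\rho_j\,d\nu_j$, we obtain, at $Y=Ng$,

$$\omega(Y)\,e^{-N^{-2}\operatorname{Tr}Y}\prod_jJ_j(Y)\ge N^{-C}e^{N\mathcal F(g,\rho)} .$$

On the ball $\|Y-Ng\|\le N^{-3}$ the left side changes by a bounded factor. This follows by writing $\Psi$ as an isometry times $Y^{1/2}$ and using $c\le g\le N^2$. On this ball $\|\Psi\|\le N^2$.

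Take expectations in (4.1) for the grouped model, restrict the integral to the ball, and use Lemma 4.1. This gives $1\ge N^{-C}e^{N\mathcal F(g,\rho)}\,\mathbb E\tilde F$. Lemma 4.2 finishes the proof. ∎

### 4.2 The Entropy of a Gram Matrix

We treat two cases together.

- In the *single case*, $\zeta=z$ and $V=V_{P-z}$.
- In the *pair case*, $\zeta=(z,w)$ and $V=V_{P-z}\oplus V_{Q-w}$.

Fix $\zeta_0$ at which the polynomials are admissible and have unit null vectors in a boundary representation. In the pair case, assume also that $P-z_0$ is similar to neither $Q-w_0$ nor $(Q-w_0)^*$.

The null vectors give an inner product on $V$. It is positive definite by Lemma 3.3 and block diagonal by Proposition 3.5. After a fixed block diagonal change of basis, its matrix is $1$. Let $E_j^\circ$ and $\rho_j^\circ$ be given by Lemma 3.2, applied to each block.

For $\zeta$ near $\zeta_0$, the matrices $A_j(\zeta)$ and $I$ satisfy the hypothesis of Lemma 2.4, since injectivity on the projective line is an open condition. Put

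$$\Lambda_j(t)=\ker(A_j-tI)^*,\qquad\mathcal G_j(\zeta)=\{g=g^*:I^*gA_j=A_j^*gI\}.$$

The Gram matrix $\Psi_0^*\Psi_0$ of a solution of (2.5) belongs to every $\mathcal G_j(\zeta)$. In the pair case, $b$ denotes the upper off-diagonal block of $g$.

**Lemma 4.4.** *There are $\delta>0$ and compact neighborhoods $\Omega_j$ of $\operatorname{supp}\mu_j$ with the following property. Suppose that*

$$|\zeta-\zeta_0|\le\delta,\qquad\|g-1\|\le\delta,\qquad g\in\bigcap_j\mathcal G_j(\zeta),\qquad\nu_j\text{ is }\delta\text{-close to }\mu_j. \tag{4.4}$$

*Then there are Hermitian $E_j$, with $\|E_j\|\le C$ and $E_j|_{\Lambda_j(t)}\ge c$ on $\Omega_j$, such that*

$$\rho_j(t):=(E_j|_{\Lambda_j(t)})^{-1}\quad\text{satisfies}\quad\int\rho_j\,d\nu_j=g.$$

*They tend to $E_j^\circ$ as $\delta\to0$. In the pair case, their off-diagonal blocks are $O(\|b\|)$.*

*Proof.* By Lemma 3.2(2) we can choose $\Omega_j$ on which $E_j^\circ|_{\Lambda_j(t)}$ is uniformly positive. By Lemma 2.4, $\mathcal G_j(\zeta)$ has constant dimension $n^2-d^2$, so it varies continuously with $\zeta$. It contains every Hermitian matrix with range in some $\Lambda_j(t)$.

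Consider the map $E\mapsto\int(E|_{\Lambda_j(t)})^{-1}d\nu_j$ from a neighborhood of $E_j^\circ$ in $E_j^\circ+\mathcal G_j(\zeta)$ to $\mathcal G_j(\zeta)$. At $(\zeta_0,\mu_j)$ it sends $E_j^\circ$ to $1$, with derivative $K\mapsto-\int\rho_j^\circ K\rho_j^\circ\,d\mu_j$.

If this derivative vanishes at $K$, pairing with $K$ shows that $K|_{\Lambda_j(t)}=0$ almost everywhere. By Lemma 2.4, $K=A_jDI^*-IDA_j^*$, which is orthogonal to $\mathcal G_j(\zeta_0)$. So $K=0$.

The inverse function theorem with parameters now gives a locally unique solution, uniformly Lipschitz in $g$. By uniqueness, conjugating $g$ by $1\oplus(-1)$ conjugates $E_j$ in the same way. With the Lipschitz bound, this gives the last assertion. ∎

A *competitor* is a pair $(\tilde g,\tilde\rho)$ such that $\frac12\le\tilde g\le2$, each $\tilde\rho_j(t)\ge0$ has range $\Lambda_j(t)$, and $\int\tilde\rho_j\,d\nu_j\le\tilde g$. Its *entropy* is

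$$\mathcal S(\tilde g,\tilde\rho)=\sum_j\int\log{\det}'\tilde\rho_j\,d\nu_j-(k-1)\log\det\tilde g .$$

The pair $(g,\rho)$ of Lemma 4.4 is a competitor.

**Proposition 4.5.** *In the pair case, if $\delta$ is small enough and (4.4) holds, there is a competitor with*

$$\mathcal S(\tilde g,\tilde\rho)\ge\mathcal S(g,\rho)+c\|b\|^2 .$$

*Proof.* Suppose not. Then there is a sequence of data (4.4), with $\delta\to0$ and $b\ne0$, along which the supremum of the gains divided by $\|b\|^2$ tends to zero. Write

$$g=\begin{pmatrix}g'&b\\b^*&g''\end{pmatrix},\qquad\rho_j=\begin{pmatrix}\rho_j'&\beta_j\\\beta_j^*&\rho_j''\end{pmatrix}.$$

By Lemma 4.4 we may pass to a subsequence along which the off-diagonal parts of $g/\|b\|$ and $\rho_j/\|b\|$ converge to $T\ne0$ and $\sigma_j$, uniformly on $\Omega_j$. These limits are as in Proposition 3.6. Write the corresponding matrices $\Delta_j$ as $\Delta_j'\oplus\Delta_j''$.

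Replace the second blocks by Schur complements:

$$\tilde g=g'\oplus\big(g''-b^*(g')^{-1}b\big),\qquad\tilde\rho_j=\rho_j'\oplus\big(\rho_j''-\beta_j^*(\rho_j')^+\beta_j\big).$$

This leaves all determinants, and hence the entropy, unchanged. The first block of $\tilde g-\int\tilde\rho_j\,d\nu_j$ is zero. Its second block, divided by $\|b\|^2$, tends to $\Delta_j''$.

We now work in the second block. Let $\dot g$ be Hermitian, and let $\dot\rho_j(t)$ be continuous and Hermitian, with range in the limiting space $\Lambda_j(t)$. Add $\|b\|^2\dot g$ to $\tilde g$, and add to $\tilde\rho_j$ the compression of $\|b\|^2\dot\rho_j$ to the current $\Lambda_j(t)$. Suppose that

$$\Delta_j''+\dot g-\int\dot\rho_j\,d\mu_j>0\ \text{ for all }j,\qquad\sum_j\int\operatorname{Tr}\big((\rho_j^\circ)^+\dot\rho_j\big)d\mu_j-(k-1)\operatorname{Tr}\dot g>0. \tag{4.5}$$

Then the perturbed pair is eventually a competitor that gains a fixed multiple of $\|b\|^2$. So (4.5) has no solution.

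The left sides of (4.5) range over a finite-dimensional affine space, which therefore misses the open positive cone. A separating functional consists of matrices $E_j''\ge0$ and a number $\alpha\ge0$, not all zero. It is constant and nonpositive on the affine space, which means that

$$\sum_jE_j''=\alpha(k-1),\qquad E_j''|_{\Lambda_j(t)}=\alpha(\rho_j^\circ)^+\ \text{ a.e.},\qquad\sum_j\operatorname{Tr}(E_j''\Delta_j'')\le0 .$$

The first equation forces $\alpha>0$, and we normalize $\alpha=1$.

Exchanging the two blocks gives matrices $E_j'$ in the same way. The $E_j'\oplus E_j''$ are multipliers, and Proposition 3.6 gives $T=0$, a contradiction. ∎

We return to the grouped measures $\nu_j$ of Section 4.1.

**Proposition 4.6.** *Assume (4.4), and let the eigenvalues of $C_j$ lie in $\Omega_j$. Let $(\tilde g,\tilde\rho)$ be a competitor. The probability that there is a matrix $\Psi_0$ with*

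$$\|L\Psi_0\|\le N^{-5},\qquad\|\Psi_0^*\Psi_0-g\|\le N^{-1} \tag{4.6}$$

*is at most*

$$N^C\exp\Big(-\frac N2\big[\mathcal S(\tilde g,\tilde\rho)-\mathcal S(g,\rho)\big]\Big).$$

*The probability that there is such a $\Psi_0$ for which some row of some $U_j\Psi_0$ has norm at least $\gamma$ is at most $N^Ce^{-cN\gamma^2}$.*

*Proof.* Put $\kappa=\sum_j\int\log\det'H_j\,d\nu_j$. Recall that $\ker H_j(t)=\Lambda_j(t)$ has dimension $n-d$, and that $k(n-d)=(k-1)n$.

Apply Proposition 4.3 to $N\tilde\rho_j+H_j^+$ and $N\tilde g+C$. The terms in $\log N$ cancel, and $\sum_j\operatorname{Tr}H_jH_j^+=n$. We obtain

$$\mathbb EF\le N^Ce^{-N(\mathcal S(\tilde g,\tilde\rho)-\kappa)}. \tag{4.7}$$

Next let $C_0$ be a large constant, and put

$$\mathcal D=\{\Psi:\|N^{-6}\Psi^*\Psi-g\|\le C_0/N\},\qquad Z=\int_{\mathcal D}e^{-\|L\Psi\|^2}\,d\Psi .$$

We estimate $\mathbb EZ$ by (4.2) with $E=N^{-5}E_j$. Taking the Schur complement with respect to $\Lambda_j(t)^\perp$ shows that $N^{-5}E_j+H_j\ge cN^{-5}$ and

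$$\det(N^{-5}E_j+H_j)=N^{-5(n-d)}\,\frac{\det'H_j}{\det'\rho_j}\,\big(1+O(N^{-5})\big).$$

The logarithm of the fraction is uniformly Lipschitz on $\Omega_j$. By (4.3), we may replace $c_{ji}$ by $\tilde c_{ji}$ in the product over $i$, at the cost of a bounded factor.

On $\mathcal D$ we have $\operatorname{Tr}(N^{-5}E_jY)=N(n-d)+O(1)$ and $\omega(Y)=N^{O(1)}e^{N(5n\log N+\log\det g+n)}$. Also $f_j\le C$, and $Y$ ranges over a set of volume at most $N^C$. Multiplying these factors gives

$$\mathbb EZ=\int\omega(Y)\prod_jJ_j(Y)\,dY\le N^Ce^{N(\mathcal S(g,\rho)-\kappa)}. \tag{4.8}$$

Suppose that (4.6) has a solution. The Gaussian probability measure in (4.1) has second moment at most $nN^3$. So it gives mass at least $\frac12$ to the set $\|\Xi\|\le N^2$. For such $\Xi$, the matrix $\Psi=N^3\Psi_0+\Xi$ lies in $\mathcal D$, and $\|L\Psi\|^2\le\|L\Xi\|^2+C$. Hence $FZ\ge c$.

The probability of (4.6) is therefore at most $C\,\mathbb E\sqrt{FZ}\le C\sqrt{\mathbb EF\,\mathbb EZ}$. With (4.7) and (4.8), this proves the first assertion.

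For the second, take $(\tilde g,\tilde\rho)=(g,\rho)$, assume $\gamma\ge N^{-1/2}$, and fix $j$ and the row $i$. The matrices $\Psi$ just constructed also satisfy $\|\phi_{ji}\|\ge N^3\gamma/2$. So we may insert in $Z$ the factor

$$\exp\big(c_1N^{-5}\|\phi_{ji}\|^2-c_1N\gamma^2/4\big)$$

and still have $FZ\ge c$. In (4.2) this replaces $H_j(c_{ji})$ by $H_j(c_{ji})-c_1N^{-5}$ in one row. For small $c_1$, the corresponding determinant changes by a bounded factor. Thus (4.8) gains the factor $e^{-c_1N\gamma^2/4}$. Sum over $i$ and $j$. ∎

### 4.3 Main Results

#### 4.3.1 Unique Ergodicity under Strong Convergence

**Theorem 4.7.** *Assume (1.1). Let $X^{(m)}$ be tuples of Hermitian matrices satisfying (2.2). Let $p$ be admissible, and let $u_m$ be unit vectors with $\|p(X^{(m)})u_m\|\to0$.*

1. *For every $y\in\mathcal A$, $\langle y(X^{(m)})u_m,u_m\rangle\to\varphi_p(y)$. The state $\varphi_p$ depends only on $p$ and the $\mu_j$. Under it, the law of $a_j$ has a bounded rational density with respect to $\mu_j$.*
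2. *Let $q$ be admissible and not similar to $p$, and let $v_m$ be unit vectors with $\|q(X^{(m)})v_m\|\to0$. Then $\langle y(X^{(m)})u_m,v_m\rangle\to0$ for every $y\in\mathcal A$.*

*Proof.* Along any free ultrafilter, $u_m$ and $v_m$ define null vectors $\psi,\psi'$ in a boundary representation. Proposition 3.5 identifies the limits, independently of the ultrafilter. By Lemma 3.2 the density is $\langle\rho_j(t)\psi,\psi\rangle$, which is rational in $t$ and has no pole on $\operatorname{supp}\mu_j$. ∎

#### 4.3.2 Mutual Delocalization of Eigenvectors

**Theorem 4.8.** *Assume (1.1). Let $P,Q,y\in\mathcal A$, where $P$ and $Q$ each involve at least two variables. In each case below there are $\delta,c,C>0$ such that the bound holds for all $N\ge2$ and $\gamma>0$, whenever each $\mu_{C_j}$ is $\delta$-close to $\mu_j$.*

1. *Let $K\subset\mathbb C^2$ be compact. Suppose that for all $(z,w)\in K$ the polynomials $P-z$ and $Q-w$ are irreducible, and that $P-z$ is similar to neither $Q-w$ nor $(Q-w)^*$. Then, outside an event of probability at most $N^Ce^{-cN\gamma^2}$,*
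$$|\langle y(X)u,v\rangle|<\gamma$$
*for all $(z,w)\in K$ and all unit vectors with $P(X)u=zu$ and $Q(X)v=wv$.*

2. *Let $K\subset\mathbb C$ be compact, with $P-z$ irreducible for all $z\in K$. Then, outside an event of probability at most $N^Ce^{-cN\gamma^2}$,*
$$\max_j\|U_ju\|_\infty<\gamma$$
*for all unit eigenvectors $u$ of $P(X)$ with eigenvalue in $K$.*

*Proof.* We may assume that $N$ is large and that $\gamma$ is bounded. Choose $\ell$ at least the degrees of $P$, $Q$ and $y$. By Section 2.3, an eigenvector or a pair of eigenvectors gives a solution $\Psi_0$ of (2.5). This defines a point $(\zeta,g)$ with $\zeta\in K$ and $g=\Psi_0^*\Psi_0\in\bigcap_j\mathcal G_j(\zeta)$.

Let $\mathcal Z$ be the set of points $(\zeta,g)$, $\zeta\in K$, that arise in the same way from unit null vectors in a boundary representation. It is bounded, and taking ultraproducts shows that it is closed. Section 4.2 applies near each of its points. Cover $\mathcal Z$ by finitely many of the resulting open neighborhoods, and let $\mathcal O$ be their union.

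There are $\varepsilon>0$ and finitely many polynomials $y_i$ such that the inequalities $\|y_i(X)\|\le\|y_i(a)\|+\varepsilon$ force every point $(\zeta,g)$ coming from $X$ to lie in $\mathcal O$. Otherwise we would find a sequence satisfying (2.2) with points outside $\mathcal O$, and their ultralimit would belong to $\mathcal Z$. By Proposition 2.2, these inequalities fail with probability at most $Ce^{-cN}$.

It remains to treat one neighborhood. For small $\delta$, the grouped measures $\nu_j$ satisfy (4.4).

In case (1), $\langle y(X)u,v\rangle$ is a linear combination, with bounded coefficients, of the off-diagonal entries of $g$. So $|\langle y(X)u,v\rangle|\ge\gamma$ implies $\|b\|\ge c\gamma$. Choose an $N^{-6}$-net inside the set of all $(\zeta,g)$ that satisfy (4.4) and $\|b\|\ge c\gamma$. It has at most $N^C$ points. A pair of eigenvectors that violates the conclusion gives a solution of (4.6) at some point of the net. By Propositions 4.5 and 4.6, each point contributes probability at most $N^Ce^{-cN\gamma^2}$.

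In case (2), $U_ju$ is a bounded linear combination of the columns of $U_j\Psi_0$. So $\|U_ju\|_\infty\ge\gamma$ gives a row of norm at least $c\gamma$. Use the same net without the condition on $b$, and apply the second assertion of Proposition 4.6. ∎

**Corollary 4.9.** *Let $P$ and $Q$ each involve at least two variables, and suppose that they are not related. There is a finite set $\mathcal E$, depending only on $P$ and $Q$, such that (1.2) holds whenever the $\mu_{C_j}$ converge without outliers to measures satisfying (1.1). Under the same assumptions on the $C_j$, (1.3) holds for every $P$ involving at least two variables, with a finite set depending only on $P$.*

*Proof.* Write $P=f(P_0)$ and $Q=h(Q_0)$ as in Section 1. Let $\mathcal E_0$ consist of:

- all $z$ for which $P_0-z$ or $Q_0-z$ is reducible;
- both coordinates of every pair $(z,w)$ for which $P_0-z$ is similar to $Q_0-w$ or to $(Q_0-w)^*$.

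This set is finite by Section 2.2. Let $\mathcal E$ be the union of $f(\mathcal E_0)$, $h(\mathcal E_0)$ and the critical values of $f$ and $h$.

Let $P(X)u=zu$ with $\|u\|=1$ and $\operatorname{dist}(z,\mathcal E)\ge\varepsilon$. The roots $z_i$ of $f-z$ are uniformly separated and lie in a fixed compact set disjoint from $\mathcal E_0$. If $l_i$ are the Lagrange polynomials at these roots, then $u=\sum_il_i(P_0(X))u$. Each term has bounded norm and is annihilated by $P_0(X)-z_i$.

Decompose $v$ in the same way. Now apply Theorem 4.8(1) to $P_0$ and $Q_0$, with $y=1$ and $\gamma$ a large multiple of $\sqrt{\log N/N}$. The proof of (1.3) is the same, using Theorem 4.8(2). ∎

**Remark 4.10.** The polynomial $x_1x_2+x_2x_1-w$ is irreducible for every $w$. Its quadratic part has a coefficient matrix of rank two, whereas a product of two linear polynomials gives rank one. It is not similar to $x_1+x_2-z$, because the degrees differ. This verifies the example in Section 1.

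**Remark 4.11.** Theorem 4.8 is uniform in the $C_j$, so it can be applied conditionally on random eigenvalues. The eigenvalue distribution of a GUE matrix is $\delta$-close to the semicircle law outside an event of probability at most $Ce^{-cN}$. The theorem therefore also holds for polynomials in independent GUE matrices.
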